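# Generating and Measuring Hard Semidefinite Programs on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite programming, strict complementarity, Max-Cut, planar graphs, central path.

**Abstract**

A maximum cut of a planar graph can be found in polynomial time. We show that the semidefinite relaxation of Max-Cut does not share this advantage. From any Max-Cut relaxation with rational weights of either sign, we construct in polynomial time an unweighted planar graph of bounded degree. Its relaxation has the same optimal value, up to a known rational affine map, and exactly the same strict complementarity gap. Its central path has eigenvalues of the same orders, together with added eigenvalues of orders $1$ and $\mu$.

We then treat any rational semidefinite program of order $n$ and gap $g$ that is strictly feasible on both sides. We obtain such a graph with gap $n+g$, whose central path at $\mu$ reproduces the orders of the primal and dual eigenvalues of the program at $\sqrt\mu$. Finally, on these graphs, three problems are each equivalent to general exact semidefinite feasibility under polynomial-time Turing reductions: comparing the value of the relaxation with a rational number, testing strict complementarity, and computing the gap.

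## 1 Introduction

Consider a semidefinite program, SDP, and its dual,

$$
p^*=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad
\max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq 0\}. \tag{1.1}
$$

Here $C,X,Z$ belong to the space $\mathcal S^n$ of symmetric matrices, $\langle C,X\rangle=\operatorname{trace}CX$, and $\mathcal A$ is onto. If both programs satisfy Slater's condition, then there is a central path of feasible points with $X(\mu)Z(\mu)=\mu I$, $\mu>0$. The *strict complementarity gap* is

$$g=n-\operatorname{rank}\bar X-\operatorname{rank}\bar Z,$$

where $\bar X,\bar Z$ are optimal solutions of largest rank.

Wei and Wolkowicz [16] call an instance *hard* if $g>0$. They generate dense instances with a prescribed gap, and they propose two measures, $g_t$ and $g_s$, that estimate it from the central path. In their experiments a larger gap slows interior-point methods, although it is uncorrelated with the usual condition measures. Their tests on SDPLIB were inconclusive. This leaves two questions. How much of this hardness can occur in well-conditioned, structured problems? And can the gap be measured there?

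We answer both for what appears to be a very tame family. Let $\mathcal E_n=\{X\succeq0:\operatorname{diag}X=e\}$, where $e$ is the vector of ones. The *Max-Cut SDP with cost $C$* is

$$p(C)=\min\{\langle C,X\rangle:X\in\mathcal E_n\}, \tag{1.2}$$

and we denote its gap by $g(C)$. For a graph $G$ with adjacency matrix $A_G$, the Goemans–Williamson bound [6] is
$$\operatorname{sdp}(G)=|E(G)|/2-p(A_G)/4,$$
and we put $g(G)=g(A_G)$. The dual optimum of (1.2) is unique [5]. If $G$ has maximum degree at most $\Delta$, then $I$ and $A_G+(\Delta+1)I$ are primal and dual Slater points with eigenvalues in $[1,2\Delta+1]$. If $G$ is also planar, then the combinatorial problem being relaxed is solvable in polynomial time [7].

Much is known about general hard instances. Sturm [13] related their error bounds to the singularity degree, and Pataki [10] recently parametrized all of them. Tanigawa [14] showed that the singularity degree of matrix completion is unbounded. For Max-Cut, de Carli Silva and Tunçel [4], extending examples of Laurent and Poljak, found large families of weights where strict complementarity fails. Unweighted graphs can force every rank allowed by the Barvinok–Pataki bound [3], and recognizing exactness of their relaxation is NP-complete [1].

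The closest work is that of Bhardwaj, Chen and Narayanan [2]. In studying optimal faces of exact Max-Cut relaxations, they encode bounded semidefinite systems by unit-norm constraints. Section 3 uses a version of that idea, and we do not claim the encoding as such. We are not aware of an earlier reduction of this kind to planar graphs, or of one that reproduces the central path.

### 1.1 Outline of Results and Main Contributions

There is an absolute constant $\Delta$ for which the following hold. We call a graph *tame* if it is simple, unweighted and planar, with maximum degree at most $\Delta$. All input data are rational, and all constructions take polynomial time in the bit model.

1. **Exact planar form** (Theorem 2.9). Every Max-Cut SDP is obtained from that of a tame graph by minimizing out the added vertices, up to an affine change of the objective. The gap is unchanged. The central path gains only eigenvalues of orders $1$ and $\mu$.

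2. **General hard instances** (Theorem 3.2, Corollary 3.3). Every SDP of order $n$ and gap $g$ with primal and dual Slater points yields a tame graph of gap $n+g$. Its central path at $\mu$ contains the eigenvalues of $X(\sqrt\mu)$ and $Z(\sqrt\mu)$, up to constant factors.

3. **Measuring the gap** (Section 4). With fixed tolerances, $g_t$ and $g_s$ are eventually at most $1$ on tame graphs of arbitrarily large gap. Computing the gap of a tame graph, or comparing $\operatorname{sdp}(G)$ with a rational number, is Turing equivalent to general semidefinite feasibility.

By [7], the first result has no analogue for cuts unless P $=$ NP. It is possible here because added vertices can use new dimensions to restore unit length.

Two ideas in its proof come from elsewhere. Placing a mediator at a crossing and cancelling the unwanted couplings is the idea of the perturbative crossing gadget of Oliveira and Terhal [9]. Circulations as a large kernel of a line graph are familiar from flat-band models [8]. Our gadgets are exact for all unit vectors, and their weights are bounded.

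We write $F\lesssim H$ if $F\preceq cH$ for some constant $c$ and all small values of the parameter. We write $F\asymp H$ if $F\lesssim H\lesssim F$. Constants may depend on the instance. If $T$ is fixed and invertible and $TFT^T\asymp H$, then the ordered eigenvalues of $F$ and $H$ agree up to constant factors.

We use two standard facts.

- **(F1)** We have $\langle C,X(\mu)\rangle\le p^*+n\mu$. Every feasible $X$ with $\langle C,X\rangle\le p^*+K\mu$ satisfies $X\preceq(K+n)X(\mu)$. Indeed,
$$\operatorname{trace}X(\mu)^{-1}X=(\langle C,X\rangle-b^Ty(\mu))/\mu\le K+n.$$
- **(F2)** A positive semidefinite matrix with $t$ diagonal blocks is at most $t$ times its block diagonal part.

## 2 Generating Planar Instances

### 2.1 Networks

A *network* is a quadratic form $q$ in variables $w=(w_1,\dots,w_N)$, each declared *unit* or *free*. The first $n$ variables, $v=(v_1,\dots,v_n)$, are unit variables called *terminals*. A *configuration* assigns Euclidean vectors to the variables, with unit vectors for the unit variables. Linear forms then become vectors, and products become inner products. A monomial $2\omega w_iw_j$ with $i\ne j$ is an *edge of weight $\omega$*.

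**Definition 2.1** *A network $q$* realizes *$C\in\mathcal S^n$ with factor $\beta>0$ if there are linear forms $z=(z_1,\dots,z_k)$ and $\ell=(\ell_1,\dots,\ell_l)$ such that $w\mapsto(v,z,\ell)$ is invertible and the following hold.*

- **(R1)** *The form $q-\beta v^TCv-\ell^T\ell$ is a diagonal form in the unit variables.*
- **(R2)** *There is $\gamma>0$ such that, for each $X\in\mathcal E_n$, some configuration gives $(v,z,\ell)$ a Gram matrix $X\oplus H\oplus0$ with $H\succeq\gamma I$.*

*We fix one such configuration for each $X$ and call it* standard.

**Proposition 2.2** *Suppose that all variables are unit and that $w^TAw$ realizes $C$ with factor $\beta$. Let $Y(\mu)$ and $X(\mu)$ be the primal central paths of (1.2) for the costs $A$ and $C$. Then there are a number $\alpha$ and an invertible matrix $T$ such that:*

*(a) for every $X\in\mathcal E_n$,*
$$\min\{\langle A,Y\rangle:\ Y\in\mathcal E_N\text{ has leading block }X\}=\alpha+\beta\langle C,X\rangle;$$

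*(b) $g(A)=g(C)$;*

*(c) $TY(\mu)T^T\asymp X(\mu)\oplus I_k\oplus\mu I_l$.*

**Proof.** Let $T$ be the matrix of $w\mapsto(v,z,\ell)$, and let $\alpha$ be the trace of the diagonal form in (R1). For $Y\in\mathcal E_N$, denote the diagonal blocks of $TYT^T$ by $X,Y_z,Y_\ell$. Then
$$\langle A,Y\rangle=\alpha+\beta\langle C,X\rangle+\operatorname{trace}Y_\ell. \tag{2.1}$$
With (R2), this proves (a).

By (2.1), $Y$ is optimal exactly when $X$ is optimal and $Y_\ell=0$. Then $\operatorname{rank}Y\le\operatorname{rank}X+k$, with equality in a standard configuration. Let $Z$ be the dual optimum for $C$. The form $\beta v^TZv+\ell^T\ell$ is positive semidefinite, differs from $w^TAw$ by a diagonal form, and vanishes on optimal configurations. Its matrix is therefore the dual optimum for $A$. This matrix has rank $\operatorname{rank}Z+l$. Since $N=n+k+l$, we get (b).

For (c), first take $Y=Y(\mu)$. By (2.1) and (F1), we have $Y_\ell\lesssim\mu I$ and $X\lesssim X(\mu)$. The block $Y_z$ is bounded. Now (F2) gives the upper bound.

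Conversely, let $Y'$ be the Gram matrix of the standard configuration for $X(\mu)$. The matrix $Y''=(1-\mu)Y'+\mu I$ is feasible and within $O(\mu)$ of optimal. By (F1), $Y''\lesssim Y(\mu)$. By (R2), $TY''T^T\gtrsim X(\mu)\oplus I\oplus\mu I$. ∎

The next lemma lets us modify a network one piece at a time.

**Lemma 2.3** *Let $q(w)$ realize $C$. Let $h$ be a vector of new variables, let $M,L$ be matrices, and suppose that*
$$q'=q+(h-Lw)^TM^TM(h-Lw)+(\text{a diagonal form in unit variables}).$$
*Then $q'$ realizes $C$ with the same factor in each of the following cases.*

*(i) The new variables are free and $M$ is injective.*

*(ii) The new variables are unit, and $\ker M$ is the range of a matrix $B$. Moreover, there is $\gamma'>0$ such that each standard configuration admits a list of vectors $\nu$, with Gram matrix at least $\gamma'I$, satisfying*
$$\|(Lw)_j\|^2+\|(B\nu)_j\|^2=1\quad\text{for all }j.$$

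*The standard configurations extend by $h=Lw$ in case (i). In case (ii) they extend by $h=Lw+B\nu$, with $\nu$ placed orthogonal to all earlier vectors.*

**Proof.** Choose linear coordinates $(z',\ell')$ for $h-Lw$ in which the added sum of squares is $\ell'^T\ell'$. Append them to $z$ and $\ell$. This gives (R1), and $\ell'=0$ in the stated configurations.

In case (i) there is no $z'$. In case (ii), $z'$ maps $\ker M$ bijectively onto its coordinate space. Hence $z'=R\nu$ for a fixed matrix $R$ of full row rank. Its Gram matrix is at least $\gamma'RR^T\succ0$, and it is orthogonal to the earlier vectors. Each $h_j$ has unit length. ∎

### 2.2 Four Gadgets

When a network is written as a sum of terms, its *incidence graph* joins each term involving at least two variables to those variables. The first gadget carries the entries of $C$ along wires.

**Lemma 2.4 (Circuit)** *Let $C$ be integral with zero diagonal. In polynomial time we can construct a network that realizes $C$ with a rational factor, has no unit variables except the terminals, and has the following properties.*

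*(i) Its terms have the forms*
$$\sigma^2,\qquad 2\sigma v_i,\qquad(\sigma-\theta\sigma')^2,\qquad(\sigma-\tfrac12\sigma'-\tfrac12\sigma'')^2,$$
*where $\sigma,\sigma',\sigma''$ are free and $\theta\in\{1,-1,\frac12\}$. Every variable has degree at most two in the incidence graph.*

*(ii) The incidence graph has a drawing that is planar except at* crossings. *At a crossing, two terms $(s_1+s_3)^2$ and $(s_2+s_4)^2$ occupy the same point, with $s_1,s_2,s_3,s_4$ in cyclic order around it.*

*(iii) In every standard configuration the free variables have length at most $4$.*

**Proof.** Choose $\tau\ge0$, of the order of the bit length of $C$, such that all $|C_{ij}|<2^{\tau+1}$. For $i<j$, write $C_{ij}$ in binary as a sum of numbers $\pm2^{\tau-t}$ with $0\le t\le\tau$. Make one *wire* for each summand. Let $K$ be the number of wires, and let $d\ge1$ be least with $2^d\ge K+\tau$.

A *gate* is a free variable $\sigma$ with at most two earlier gates as inputs, each having a gain. Put
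$$\xi_\sigma=\sigma-\sum(\text{gain})(\text{input}).$$
For each terminal $v_i$, take a complete binary tree with $d$ levels of gates and all gains $\frac12$. Call its root $o_i$. The tree has $2^d$ input slots, and unused slots are ignored.

Draw the trees disjointly below a horizontal line, with their slots on the line. Draw each wire for $C_{ij}$ as a rectangular arch from its own slot of tree $i$ to its own slot of tree $j$. Give the arches distinct heights, with wider arches higher. Two arches then cross at most once, and no three meet.

A wire for $\pm2^{\tau-t}$ begins with a gate that has no inputs, its *source*. The source feeds the slot of tree $i$. It also feeds a chain of one-input gates that follows the arch and ends in the slot of tree $j$. The chain consists of one gate of gain $-1$ at each crossing, $t$ gates of gain $\frac12$, and a last gate of gain $\pm1$. Define
$$q=\sum_\sigma\xi_\sigma^2+2\sum_io_iv_i.$$
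Properties (i) and (ii) are immediate.

Let $\Gamma_{\sigma i}$ be the product of the gains on the path from $\sigma$ to $o_i$, or zero if there is no such path. Then $o_i=\sum_\sigma\Gamma_{\sigma i}\xi_\sigma$, and so
$$q=\sum_\sigma\Big(\xi_\sigma+\sum_i\Gamma_{\sigma i}v_i\Big)^2-\sum_\sigma\Big(\sum_i\Gamma_{\sigma i}v_i\Big)^2. \tag{2.2}$$
Only the source of a wire has paths to two roots. For this source,
$$\Gamma_{\sigma i}=2^{-d},\qquad|\Gamma_{\sigma j}|=2^{-d-t}.$$
Choose the last gain of the wire so that $-\Gamma_{\sigma i}\Gamma_{\sigma j}$ has the sign of $C_{ij}$. The second sum in (2.2), including its minus sign, is then $2^{-2d-\tau}v^TCv$ plus a diagonal form in $v$. The map from the gates to the $\xi_\sigma$ is unitriangular. Thus $q$ realizes $C$ with $k=0$, where the $\ell$'s are the forms squared in the first sum.

In a standard configuration, $\xi_\sigma=-\sum_i\Gamma_{\sigma i}v_i$. The absolute gains at any gate sum to at most one. Therefore $\|\sigma\|$ is at most the largest sum of the $\|\xi\|$'s along a directed path. The source contributes at most $2^{1-d}\le1$. The chain contributes at most $(K+\tau)2^{-d}\le1$. The tree contributes less than $2$. This proves (iii). ∎

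The second gadget removes a crossing. It keeps the degree of each free variable at most two, which will be essential.

**Lemma 2.5 (Crossing)** *With indices modulo $4$ and new free variables $p_j,t_j$, let*
$$F=\sum_{j=1}^4(s_j+p_j+p_{j-1}+t_j)^2+\frac14\Big(\sum_{j=1}^4t_j\Big)^2+\sum_{j=1}^4t_j^2+8\sum_{j=1}^4p_j^2.$$
*Then*
$$\min_{p,t}\Big(36F-16\sum_js_j^2\Big)=(s_1+s_3)^2+(s_2+s_4)^2. \tag{2.3}$$
*The minimizer is unique and linear in $s$. For vector values, its components have length at most $\max_j\|s_j\|$.*

**Proof.** Let $(Rp)_j=p_j+p_{j-1}$. Let $J$ be the all-ones matrix of order $4$, and let $\Pi$ be the permutation matrix of $j\mapsto j+2$. Then
$$RR^T=I+J-\Pi,\qquad(I+J/4)^{-1}=I-J/8.$$
The form $F$ is positive definite in $(p,t)$. Its minimum is $s^TS^{-1}s$, where
$$S=I+(I-J/8)+RR^T/8=(17I-\Pi)/8.$$
Since $S^{-1}=(17I+\Pi)/36$, we obtain (2.3).

The minimizer is $t=-(I-J/8)S^{-1}s$ and $p=-R^TS^{-1}s/8$. The absolute row sums of $S^{-1}$, $I-J/8$ and $R^T/8$ are $\frac12$, $\frac54$ and $\frac14$. This gives the bound. ∎

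The incidence graph of $F$ is a subdivided wheel, with $s_1,\dots,s_4$ attached to the rim in cyclic order. It therefore fits in a small disc around a crossing.

The third gadget turns a square in many unit variables into a planar graph.

**Lemma 2.6 (Prism)** *Suppose that a network realizing $C$ contains a term $\lambda(\sum_{j=1}^rc_jw_j)^2$, where $\lambda>0$, $4\le r\le8$, $|c_j|\le1$, and the $w_j$ are distinct unit variables. This term can be replaced by $3r$ squares of three variables each, using $4r$ new unit variables, so that the network still realizes $C$. The incidence graph of the replacement is planar in a disc, with $w_1,\dots,w_r$ on the boundary in any prescribed cyclic order.*

**Proof.** Take two concentric $r$-cycles joined by $r$ rungs. Subdivide the outer edges by nodes $S_1,\dots,S_r$, in the prescribed order. This plane graph has $3r$ nodes and $4r$ edges. Orient it so that both edges at each $S_j$ point away from $S_j$. Introduce a unit variable $h_a$ for each edge $a$, and let $\operatorname{div}_Ph$ be the outflow minus the inflow at node $P$.

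Set $\varepsilon=1/64$. Put $b_{S_j}=\varepsilon c_jw_j$, and put $b_P=0$ at the other nodes. Let $\bar b$ be the mean of the $b_P$. The replacement is
$$\frac{3r\lambda}{\varepsilon^2}\sum_P(\operatorname{div}_Ph-b_P)^2
=\lambda\Big(\sum_jc_jw_j\Big)^2+\frac{3r\lambda}{\varepsilon^2}\sum_P(\operatorname{div}_Ph-b_P+\bar b)^2. \tag{2.4}$$
The identity holds because the divergences sum to zero. The left side has the stated incidence graph.

We next choose a flow $f=Lw$ with $\operatorname{div}f=b-\bar b$. On both edges at $S_j$, take $f=(b_{S_j}-\bar b)/2$. The other nodes induce a connected graph, and their remaining demands sum to zero. Route these demands along a fixed spanning tree of that graph. In any configuration,
$$\|f_a\|\le\sum_P\|b_P-\bar b\|\le2r\varepsilon\le\tfrac14.$$
The last sum in (2.4) is now $\sum_P(\operatorname{div}_P(h-f))^2$.

The kernel of $\operatorname{div}$ consists of the circulations. In a plane graph these are exactly the flows
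$$(B\nu)_a=\nu_{\mathrm{left}(a)}-\nu_{\mathrm{right}(a)},$$
where $\nu$ is indexed by the faces. Prescribe the Gram matrix of $\nu$ as follows. Its diagonal entries are $\frac12$. The entry of two faces that share an edge $a$ is $\frac12\|f_a\|^2$. All other entries are zero.

This is well defined. Two faces share more than one edge only at a node $S_j$, and there the two flows are equal. Each face has at most eight neighbours, so the off-diagonal row sums are at most $8/32$. Hence the Gram matrix is at least $I/4$. Finally, $\|(B\nu)_a\|^2=1-\|f_a\|^2$, so Lemma 2.3(ii) applies. ∎

The last gadget removes weights and signs.

**Lemma 2.7 (Diamond)** *Suppose that a network realizing $C$ has an edge of weight $-ab$ between unit variables $u,u'$. Suppose that $c>0$, and that*
$$\eta=-\frac{au+bu'}{2c}$$
*has length bounded by a constant less than $1$ over all standard configurations. Introduce unit variables $h,h'$, and replace the edge by five edges:*

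- *$uh$ and $uh'$, of weight $ac$;*
- *$u'h$ and $u'h'$, of weight $bc$;*
- *$hh'$, of weight $c^2$.*

*The network still realizes $C$. In its standard configurations $h,h'=\eta\pm\nu$, where $\nu$ is orthogonal to all earlier vectors. The five edges can be drawn without crossings in a neighbourhood of the old edge.*

**Proof.** Up to diagonal terms, the replacement adds $(au+bu'+ch+ch')^2$ to the network. Apply Lemma 2.3(ii) with $B=(1,-1)^T$ and $\|\nu\|^2=1-\|\eta\|^2$. The new edges form a quadrilateral $u,h,u',h'$ with the diagonal $hh'$. ∎

### 2.3 The Planar Form

**Algorithm 2.8** *Constructing a tame graph from a rational $C\in\mathcal S^n$*

1. Remove the diagonal of $C$, clear denominators, and build the network of Lemma 2.4.
2. At each crossing, replace $(s_1+s_3)^2+(s_2+s_4)^2$ by $36F-16\sum_js_j^2$.
3. Replace each free variable $s$ by $4(h+h')$, where $h,h'$ are new unit variables.
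4. Apply Lemma 2.6 to each square that involves at least four variables.
5. Expand the terms into edges, keeping parallel edges separate, and discard the diagonal terms. Scale the network so that every weight is an integer $\omega$ with $|\omega|\ge2$.
6. Replace each edge of weight $\omega$ by the diamond with $(a,b,c)=(1,-\omega,|\omega|)$. Split every resulting edge into parallel edges of weight $1$ or of weight $-1$.
7. Replace each edge of weight $1$ by the diamond with $(a,b,c)=(1,-1,1)$. Then replace each edge of weight $-1$ by the diamond with $(a,b,c)=(1,1,1)$. Output the resulting graph $G$.

**Theorem 2.9** *There is an absolute constant $\Delta$ with the following property. For every rational $C\in\mathcal S^n$, Algorithm 2.8 produces in polynomial time a simple planar graph $G$ of maximum degree at most $\Delta$, together with rationals $\alpha$ and $\beta>0$, such that conclusions (a)–(c) of Proposition 2.2 hold with $A=A_G$. In particular,*
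$$p(A_G)=\alpha+\beta\,p(C),\qquad g(G)=g(C).$$

**Proof.** We check that every step leaves a network realizing $C$, and that every step from the second onward leaves a planar one. Diagonal terms in unit variables do not affect realization, and positive scalings only change the factor.

Step 1 is Lemma 2.4. Step 2 is Lemma 2.3(i) combined with Lemma 2.5. The incidence graph is now planar. Each free variable still has degree at most two, and has length at most $4$ in the standard configurations.

In Step 3, append $(h-h')/2$ to the coordinates $z$. In a standard configuration take $h,h'=s/8\pm\nu$, where $\nu$ is orthogonal to all earlier vectors and
$$\|\nu\|^2=1-\|s\|^2/64\ge\tfrac34.$$
Thus (R1) and (R2) persist. Since $s$ has degree at most two, it can be doubled in the drawing without creating a crossing. A multiple of $s^2$ gives an edge $hh'$, which we draw between the two copies. A term $2sv_i$ gives the edges $hv_i$ and $h'v_i$.

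Every other term is a positive multiple of a square in $4$, $6$ or $8$ distinct unit variables, with coefficients in $\{\pm1,\pm\frac12\}$. Step 4 therefore applies, using the cyclic order in the drawing.

The squares created in Step 4 have three variables each. They expand into triangles, so Step 5 gives a plane multigraph. Its degrees are bounded by an absolute constant. Its weights come from a fixed finite set of rationals, so the scaling in Step 5 is also by an absolute constant.

In Step 6 we have
$$\|\eta\|=\frac{\|u-\omega u'\|}{2|\omega|}\in\Big[\frac14,\frac34\Big],$$
so Lemma 2.7 applies. The edges joining $u,u'$ to $h,h'$ have inner products of absolute value at most $\frac34$. Also
$$\langle h,h'\rangle=2\|\eta\|^2-1\in[-\tfrac78,\tfrac18].$$
Hence, after Step 6, the ends of every edge satisfy $|\langle u,u'\rangle|\le\frac78$ in all standard configurations.

In the first round of Step 7,
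$$\|\eta\|^2=\tfrac12(1-\langle u,u'\rangle)\le\tfrac{15}{16}.$$
The new negative edges are $u'h$ and $u'h'$. Their inner products are also $\frac12(1-\langle u,u'\rangle)\le\frac{15}{16}$. In the second round, therefore, every edge $uu'$ being replaced has
$$\|\eta\|^2=\tfrac12(1+\langle u,u'\rangle)\le\tfrac{31}{32}.$$
Lemma 2.7 applies in both rounds.

All final edges have weight $1$. Each belongs to one diamond of Step 7 and has an end that was created by that diamond. Hence $G$ is simple. Steps 6 and 7 preserve planarity and multiply degrees by at most a constant.

Thus $w^TA_Gw$ realizes $C$, and Proposition 2.2 applies. The circuit has polynomially many gates, and the later steps enlarge it by a constant factor. The factor $\beta$ and the diagonal terms that sum to $\alpha$ are explicit rationals. ∎

From now on, *tame* refers to this constant $\Delta$.

## 3 Generating Instances with a Prescribed Central Path

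We now pass from Max-Cut to general semidefinite systems. For integral $A_1,\dots,A_m\in\mathcal S^n$ and $\delta\ge0$, define
$$\mathcal F_\delta=\{X\succeq0:\ \operatorname{trace}X=1,\ |\langle A_i,X\rangle|\le\delta\text{ for all }i\},\qquad\mathcal F=\mathcal F_0. \tag{3.1}$$

Suppose that $\mathcal F\ne\emptyset$. Its *corank* is $n-\max_{X\in\mathcal F}\operatorname{rank}X$. For $\delta>0$, the set $\mathcal F_\delta$ contains positive definite matrices. Let $P(\delta)$ maximize the determinant over it. This matrix records how large an approximate solution can be in each direction:
$$X\in\mathcal F_{K\delta},\ K\ge1\quad\Longrightarrow\quad X\preceq Kn\,P(\delta). \tag{3.2}$$
For $K=1$, this follows from the optimality condition $\operatorname{trace}P(\delta)^{-1}X\le n$. For larger $K$, apply that case to $X/K+(1-1/K)X_0$ with $X_0\in\mathcal F$.

**Algorithm 3.1** *Constructing a tame graph from the system (3.1)*

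1. Choose an integer $\rho\ge1$ such that $\rho^2$ bounds all absolute row sums of the $A_i$. Put $W_0=I$ and $W_i=I+A_i/\rho^2$.
2. For $i=0,\dots,m$, write $W_i=\sum_{j=1}^ra_{ij}a_{ij}^T$ with rational vectors $a_{ij}$. Pad with zero vectors so that $r=s^2$ for an integer $s$.
3. In the variables $x=(x_1,\dots,x_n)$ and $\zeta_{ij}$, where $0\le i\le m$ and $0\le j\le r$, list the linear forms
$$\zeta_{i0},\qquad\zeta_{ij}\pm\tfrac12a_{ij}^Tx\quad(j\ge1),\qquad\frac1s\Big(\pm\tfrac12\zeta_{i0}\pm\zeta_{i1}\pm\dots\pm\zeta_{ir}\Big). \tag{3.3}$$
In the last family, use all patterns with at most two minus signs.
4. Let $U$ be the matrix whose rows are these forms. Let $C$ be the orthogonal projector onto $\ker U^T$. Apply Algorithm 2.8 to $C$.

Step 2 takes polynomial time. Indeed, $\rho^2W_i$ is integral and diagonally dominant, with nonnegative diagonal. It is therefore a nonnegative integer combination of the matrices $e_pe_p^T$ and $(e_p\pm e_q)(e_p\pm e_q)^T$, where the $e_p$ are the coordinate vectors. The binary expansion writes each coefficient as a short sum of squares.

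**Theorem 3.2** *Algorithm 3.1 produces in polynomial time a tame graph $G$ and a rational $t$ such that $\operatorname{sdp}(G)\le t$, with equality if and only if $\mathcal F\neq\emptyset$. If $\mathcal F\ne\emptyset$, then:*

*(a) a fixed linear map takes the primal optimal set of $G$ onto $\mathcal F$;*

*(b) $g(G)$ equals the corank of $\mathcal F$;*

*(c) for some invertible $T$ and integers $k,l$, the central path of $G$ satisfies*
$$TY(\mu)T^T\asymp P(\sqrt\mu)\oplus I_k\oplus\mu I_l.$$

**Proof.** By Theorem 2.9, it suffices to prove the corresponding statements for the cost $C$. We take $t=|E(G)|/2-\alpha/4$, which corresponds to $p(C)=0$.

Let $U$ have $M$ rows and $D$ columns. The forms (3.3) span all the variables, since $\sum_ja_{0j}a_{0j}^T=I$. Thus $U$ has rank $D$. Assign vectors to the variables, and let $X$ be the Gram matrix of $x$. We make two observations.

*First, each number $\langle W_i,X\rangle-1$ is a fixed linear combination of the numbers $\|u\|^2-1$, where $u$ ranges over (3.3).* To see this, note that the second family determines $\|\zeta_{ij}\|^2+\frac14a_{ij}^TXa_{ij}$. Second differences of the sign patterns in the third family determine the inner products of distinct $\zeta_{ij}$ with the same $i$. The all-plus pattern then determines $\frac14\|\zeta_{i0}\|^2+\sum_{j\ge1}\|\zeta_{ij}\|^2$.

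If all the forms are unit vectors, these three quantities are $1$, $0$ and $r$, and $\|\zeta_{i0}\|=1$. Summing the first over $j$ gives $\langle W_i,X\rangle=1$. Each step is linear in the squared lengths, which proves the observation.

*Second, each $X\in\mathcal F_\delta$ with $\delta\le1$ extends to vectors for which all forms (3.3) have squared length within $\delta$ of $1$.* Take the $\zeta_{ij}$ orthogonal to each other and to $x$, with
$$\|\zeta_{i0}\|^2=1,\qquad\|\zeta_{ij}\|^2=1-\tfrac14a_{ij}^TXa_{ij}\ge\tfrac12.$$
The first two families are then unit vectors. The third has squared length $1+(1-\langle W_i,X\rangle)/(4r)$. The Gram matrix of the variables is
$$Q(X)=X\oplus H,\qquad\tfrac12I\preceq H\preceq I.$$

Since $C\succeq0$, we have $p(C)\ge0$. Equality holds exactly when some $UQU^T$ with $Q\succeq0$ has unit diagonal. By the two observations, this happens exactly when $\mathcal F\ne\emptyset$.

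In that case, the leading blocks $X$ of these matrices $Q$ fill $\mathcal F$, which proves (a). The dual optimum is $C$ itself, of rank $M-D$. Also $\operatorname{rank}Q\le\operatorname{rank}X+D-n$, with equality for $Q(X)$. This proves (b).

For (c), let $Y_C(\mu)$ be the central path for $C$. Form $T$ by stacking $(U^TU)^{-1}U^T$ on top of an orthonormal basis of $\ker U^T$, written as rows. Write $Y_C(\mu)$ as the Gram matrix of a list $y$ of unit vectors, and assign $(U^TU)^{-1}U^Ty$ to the variables. The forms (3.3) take the values $y_j-(Cy)_j$, and
$$\sum_j\|(Cy)_j\|^2=\langle C,Y_C(\mu)\rangle\le M\mu.$$
Their squared lengths are thus $1+O(\sqrt\mu)$. By the first observation, $\operatorname{trace}X=1+O(\sqrt\mu)$ and $X/\operatorname{trace}X\in\mathcal F_{O(\sqrt\mu)}$. Now (3.2) and (F2) give
$$TY_C(\mu)T^T\lesssim P(\sqrt\mu)\oplus I\oplus\mu I.$$

Conversely, put $Y_0=UQ(P(\sqrt\mu))U^T$. Its diagonal entries are $1+O(\sqrt\mu)$. Hence $Y'=\Lambda Y_0\Lambda\in\mathcal E_M$ for a diagonal matrix $\Lambda=I+O(\sqrt\mu)$. Since $CY_0=0$,
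$$\langle C,Y'\rangle=\|C(\Lambda-I)Y_0^{1/2}\|_F^2=O(\mu).$$
The identity $Y_0^{1/2}=Y_0^{1/2}\Lambda+Y_0^{1/2}(I-\Lambda)$ gives $Y_0\preceq2Y'+O(\mu)I$. Applying (F1) to $(1-\mu)Y'+\mu I$, we get
$$Y_C(\mu)\gtrsim Y_0+\mu I.$$
After congruence by $T$, this is the required lower bound. ∎

The next corollary requires no knowledge of the optimal value or solutions of the given program.

**Corollary 3.3** *Suppose that (1.1) has rational data, satisfies Slater's condition on both sides, and has gap $g$. In polynomial time we can construct a tame graph $G$ with $g(G)=n+g$ such that, for some invertible $T$ and integers $k,l$,*
$$TY(\mu)T^T\asymp X(\sqrt\mu)\oplus Z(\sqrt\mu)\oplus I_k\oplus\mu I_l.$$

**Proof.** Consider positive semidefinite matrices of order $2n+1$ and trace one, with diagonal blocks $X,Z,\tau$. Define the linear function $y=(\mathcal A\mathcal A^*)^{-1}\mathcal A(\tau C-Z)$, and impose
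$$\mathcal A(X)=\tau b,\qquad\mathcal A^*(y)+Z=\tau C,\qquad\langle C,X\rangle=b^Ty.$$
After clearing denominators, this is a system (3.1).

Let $X_0,Z_0$ be Slater points. If $\tau=0$, then
$$0\le\langle Z_0,X\rangle=\langle C,X\rangle=b^Ty=-\langle X_0,Z\rangle\le0.$$
This forces $X=Z=0$, contrary to the trace condition. Hence $\tau>0$, and $(X/\tau,Z/\tau)$ is an optimal pair. Conversely, every optimal pair gives a block diagonal solution. The largest rank is therefore $n-g+1$, and the corank is $n+g$.

By Theorem 3.2, it remains to show that $P(\delta)\asymp X(\delta)\oplus Z(\delta)\oplus1$. The central path is bounded as $\delta\downarrow0$, and its duality gap is $n\delta$. Thus the right side, divided by its trace, lies in $\mathcal F_{O(\delta)}$. By (3.2), it is $\lesssim P(\delta)$.

For the other direction, let $X,Z,\tau$ be the blocks of $P(\delta)$. The approximate equations give
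$$\begin{aligned}
\langle X,Z(\delta)\rangle+\langle X(\delta),Z\rangle
&=\big(\langle C,X\rangle-b^Ty\big)+\tau\big(\langle C,X(\delta)\rangle-b^Ty(\delta)\big)+O(\delta)\\
&=O(\delta).
\end{aligned}$$
Dividing by $\delta$ shows that $\operatorname{trace}X(\delta)^{-1}X$ and $\operatorname{trace}Z(\delta)^{-1}Z$ are bounded. Hence $X\lesssim X(\delta)$ and $Z\lesssim Z(\delta)$, and (F2) completes the proof. ∎

## 4 Measuring the Gap on Planar Graphs

### 4.1 The Measures $g_t$ and $g_s$

Let $\lambda_i$ be the eigenvalues of the primal central point. The measures of [16] are
$$g_t=\#\{i:T_l<\mu/\lambda_i^2<T_u\},\qquad g_s=\#\Big\{i:\frac{\lambda_i+\mu/\lambda_i}{2\sqrt\mu}\le T_s\Big\}.$$
With fixed positive tolerances, both count only eigenvalues of order $\sqrt\mu$. Theorem 3.2 moves a Sturm-type chain [13] into a planar graph, where the other orders appear as well.

**Proposition 4.1** *For each $g\ge1$ there is a tame graph with gap $g$, of size polynomial in $g$, whose central path has one eigenvalue of each of the orders*
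$$\mu^{1/2},\ \mu^{1/4},\ \dots,\ \mu^{1/2^g}.$$
*All other eigenvalues have order $1$ or $\mu$. For any fixed positive tolerances, $g_t\le1$ and $g_s\le1$ for all small $\mu$. The distance from $Y(\mu)$ to the optimal set is at least a constant times $\mu^{1/2^g}$.*

**Proof.** Index matrices of order $g+1$ by $0,\dots,g$. In (3.1), take the equations
$$X_{11}=0,\qquad X_{j+1,j+1}=X_{0j}\quad(1\le j<g).$$
The only solution is $e_0e_0^T$, so the corank is $g$. On $\mathcal F_\delta$ we have $X_{11}=O(\delta)$ and $X_{j+1,j+1}\le X_{jj}^{1/2}+O(\delta)$. By (F2),
$$P(\delta)\lesssim\operatorname{Diag}\big(1,\delta,\delta^{1/2},\dots,\delta^{1/2^{g-1}}\big).$$

For the reverse bound, put $a_1=\delta$ and $a_{j+1}=a_j^{1/2}/(2g)$. Take the symmetric matrix with diagonal $(1,a_1,\dots,a_g)$, with $X_{0j}=a_{j+1}$ for $1\le j<g$, and with zeros elsewhere. After scaling to unit diagonal, its off-diagonal part has norm at most $\frac12$. Thus the matrix is at least half its diagonal part. Divide by the trace and apply (3.2).

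Theorem 3.2 now gives the gap and the orders of the eigenvalues, and hence the bounds on $g_t$ and $g_s$. By (F1), the rank of an optimal solution is at most the number of eigenvalues of order $1$. Weyl's inequality gives the distance bound. ∎

### 4.2 The Complexity of Measuring the Gap

*Semidefinite feasibility* is the problem of deciding, for rational data, whether $\mathcal A(X)=b$ has a solution $X\succeq0$. No boundedness or constraint qualification is assumed. It is not known to be solvable in polynomial time; see [12].

We use the following bound of Porkolab and Khachiyan [11]. A feasible system with $m$ constraints, order $n$, and integer data of bit length $L$ has a solution of norm at most $R$, where
$$\log R=L\,n^{O(\min\{m,n^2\})}.$$

**Theorem 4.2** *For tame graphs $G$ on $N$ vertices, each of the following problems is equivalent to semidefinite feasibility under polynomial-time Turing reductions.*

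*(i) Given $G$ and a rational $t$, decide whether $\operatorname{sdp}(G)\ge t$.*

*(ii) Decide whether $g(G)=0$.*

*(iii) Compute $g(G)$.*

*(iv) For a fixed $0<\epsilon<1$, distinguish $g(G)=0$ from $g(G)\ge N^{1-\epsilon}$.*

**Proof.** We first reduce semidefinite feasibility to the form (3.1), by the usual repeated squaring. By the bound above, we can compute $\kappa$, polynomial in the input size, such that a feasible system has a solution with $1+\operatorname{trace}X\le2^{2^\kappa}$. Consider the homogeneous system
$$X\succeq0,\qquad\mathcal A(X)=s_\kappa b,\qquad\operatorname{trace}X+s_\kappa\le\omega,\qquad s_0=\omega/2,$$
$$\begin{pmatrix}\omega&s_j\\s_j&s_{j+1}\end{pmatrix}\succeq0\qquad(0\le j<\kappa).$$
If $\omega=0$, then all variables vanish. If $\omega=1$, then $s_\kappa\ge2^{-2^\kappa}>0$, and $X/s_\kappa$ solves the original system. Conversely, a solution within the bound gives a solution here, with $\omega=1$ and $s_j=2^{-2^j}$.

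Place $X$, the $2\times2$ matrices and the slack in the diagonal blocks of one matrix, and normalize its trace. We obtain a system (3.1) that is feasible exactly when the original system is. Theorem 3.2 reduces this to (i).

Next, from the matrices $A_i$ of that system, define
$$\mathcal F'=\{W\oplus\sigma\succeq0:\ W\in\operatorname{span}\{A_i\},\ \operatorname{trace}W+\sigma=1\}.$$
Gaussian elimination puts this set in the form (3.1). It is nonempty, since it contains $0\oplus1$. It has corank zero exactly when the span of the $A_i$ contains a positive definite matrix. By the separation theorem, this holds exactly when $\mathcal F=\emptyset$.

Theorem 3.2 now gives a tame graph $G_0$, on $N_0$ vertices, with $g(G_0)=0$ exactly when $\mathcal F=\emptyset$. This proves hardness of (ii) and (iii). The gap is additive over disjoint unions. Taking $N_0^{\lceil1/\epsilon\rceil}$ copies of $G_0$ proves hardness of (iv).

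For the converse reductions, (i) is itself a feasibility problem. For the others, we claim that $g(G)\le j$ exactly when the following system in $Y,y,\tau,S$ is feasible:
$$\tau\ge1,\qquad Y\succeq0,\qquad\operatorname{diag}Y=\tau e,\qquad Z:=\tau A_G-\operatorname{Diag}y\succeq0,$$
$$\langle A_G,Y\rangle=e^Ty,\qquad0\preceq S\preceq I,\qquad S\preceq Y+Z,\qquad\operatorname{trace}S\ge N-j.$$
The conditions not involving $S$ say that $(Y/\tau,Z/\tau)$ is an optimal pair. Thus
$$\operatorname{trace}S\le\operatorname{rank}(Y+Z)\le N-g(G).$$
Equality is attained by taking a maximal pair, a large $\tau$, and the projector $S$ onto the range of $Y+Z$. Hence at most $N$ feasibility queries determine $g(G)$. ∎

**Remark 4.3** Tarasov and Vyalyi [15] reduce the comparison of numbers given by arithmetic circuits to semidefinite feasibility. All four problems are therefore at least as hard as that comparison. Theorem 4.2 does not assert NP-hardness, and it does not concern approximation of $\operatorname{sdp}(G)$, which takes polynomial time.

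## 5 Conclusion

We have shown that every rational Max-Cut SDP has an exact equivalent on an unweighted planar graph of bounded degree, with the same strict complementarity gap. Through this equivalence, the orders of the central eigenvalues of any rational SDP with primal and dual Slater points reappear on such a graph, after the substitution $\mu\mapsto\sqrt\mu$. These graphs have well-conditioned Slater points, and their maximum cuts are easy to compute. Even so, a polynomial-time measure that always returned their gap would solve general semidefinite feasibility.

The constant $\Delta$ is large, and we have made no attempt to reduce it. The comparisons of central paths are asymptotic, with constants that depend on the instance. It would be interesting to know whether the same results hold for cubic planar graphs, and how much of them survives at bounded treewidth.

## References

[1] A. BHARDWAJ. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

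[2] A. BHARDWAJ, C. CHEN, and V. NARAYANAN. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

[3] A. BHARDWAJ and V. NARAYANAN. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324, 2026.

[4] M.K. de CARLI SILVA and L. TUNÇEL. Strict complementarity in MaxCut SDP. arXiv:1806.01173, 2018.

[5] C. DELORME and S. POLJAK. Laplacian eigenvalues and the maximum cut problem. *Math. Programming*, 62:557–574, 1993.

[6] M.X. GOEMANS and D.P. WILLIAMSON. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[7] F. HADLOCK. Finding a maximum cut of a planar graph in polynomial time. *SIAM J. Comput.*, 4:221–225, 1975.

[8] A. MIELKE. Ferromagnetic ground states for the Hubbard model on line graphs. *J. Phys. A*, 24:L73–L77, 1991.

[9] R. OLIVEIRA and B.M. TERHAL. The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.*, 8:900–924, 2008.

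[10] G. PATAKI. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[11] L. PORKOLAB and L. KHACHIYAN. On the complexity of semidefinite programs. *J. Global Optim.*, 10:351–365, 1997.

[12] M.V. RAMANA. An exact duality theory for semidefinite programming and its complexity implications. *Math. Programming*, 77:129–162, 1997.

[13] J.F. STURM. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[14] S. TANIGAWA. Singularity degree of the positive semidefinite matrix completion problem. *SIAM J. Optim.*, 27:986–1009, 2017.

[15] S.P. TARASOV and M.N. VYALYI. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156:2070–2078, 2008.

[16] H. WEI and H. WOLKOWICZ. Generating and measuring instances of hard semidefinite programs, SDP. Research Report CORR 2006-01, University of Waterloo, 2006.
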